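# Quantum Bandits without Moment Assumptions: Learnable Utilities and Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed bandits with quantum reward oracles and assume nothing about the tails of the rewards. Reward laws have finite support, as the oracle model requires, but no bound depends on the size or range of that support. The learner maximizes a known bounded nondecreasing utility of its total reward over $T$ rounds. It competes with the best adaptive policy that knows every reward law.

For nonnegative rewards and fixed $K\ge2$, a quantum learner can make its worst-case regret vanish exactly when the utility is continuous on $(0,\infty)$. A classical learner can do so only when the utility is constant. Over concave utilities with values in $[0,1]$, the quantum minimax regret is $\min\{1,K^{1/2}T^{-1/4}\}$ up to logarithmic factors. If rounds spent on oracle calls are unpaid, vanishing regret extends to rewards of either sign for every continuous utility.

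These results rest on a planning theorem. After $\widetilde O(K\sqrt T/\epsilon)$ oracle calls, one can compute $\epsilon$-optimal $T$-round policies for all $[0,1]$-valued objectives that are nondecreasing in the rewards. This is optimal up to logarithms, and a classical learner needs $\Omega(KT/\epsilon^2)$ samples. We also determine, up to logarithms, the attainable pseudo-regret when the moment parameters are unknown. All costs count oracle calls, not computation.

## 1 Introduction

Heavy-tailed bandit theory usually starts from a known moment bound $\mathbb E|Y_a|^{1+\alpha}\le u$ (Bubeck et al., 2013). A classical learner needs some restriction of this kind. An event of probability $1/T$ can decide the outcome of $T$ rounds, and detecting it takes about $T$ samples. Rare events of this kind underlie the impossibility results for extreme bandits (Nishihara et al., 2016) and for adaptation to unknown moments (Genalti et al., 2024).

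In the quantum model of Wan et al. (2023), the learner can run the procedure that generates an arm's reward both forwards and backwards. Wu et al. (2023) introduced heavy tails to this model. Wu et al. (2026) proved that the minimax pseudo-regret has leading term $u^{1/(1+\alpha)}K^{2\alpha/(1+\alpha)}T^{(1-\alpha)/(1+\alpha)}$ when $(\alpha,u)$ is known. Their hard instances hide an event of probability about $(K/T)^2$. Thus the events that a quantum learner misses are so rare that they will probably never occur during play.

This suggests that quantum access could remove the need for a tail assumption. Detecting one rare event is not enough to show this. An arbitrary law has structure at every probability scale, and an informed adaptive policy can exploit all of it. The learner must recover that structure in $o(T)$ rounds, however large the support is.

We show that this is possible and determine its cost.

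- **Learnable utilities.** Let rewards be nonnegative and let $U$ be a bounded nondecreasing utility of their sum. For fixed $K\ge2$, quantum minimax regret vanishes if and only if $U$ is continuous on $(0,\infty)$. Classical minimax regret vanishes only for constant $U$. If oracle rounds are unpaid, continuous utilities remain learnable with signed rewards.
- **Minimax rates.** For nonnegative rewards and utilities that are $\beta$-Hölder under relative changes of the total, the quantum rate is $\widetilde\Theta(\min\{1,K/\sqrt T\}^{\beta/(1+\beta)})$. Concave utilities have the rate for $\beta=1$.
- **One exploration phase for all monotone objectives.** For arbitrary real rewards, $\widetilde\Theta(K\sqrt T/\epsilon)$ calls are necessary and sufficient to plan $T$ rounds to accuracy $\epsilon$. The bounded objective may depend on the whole trajectory and may be chosen after exploration.
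- **Unknown moment parameters.** For pseudo-regret with $T\ge16K$, we characterize up to logarithms which guarantees can hold simultaneously for all $(\alpha,u)$.

Table 1 compares the two access models. Appendix A discusses related work and the ideas we borrow. Appendices B–E contain the proofs.

**Table 1:** Classical and quantum learning without a known tail bound. Utilities and objectives take values in $[0,1]$.

| Problem | Classical | Quantum |
|---|---|---|
| Utilities with vanishing regret, $Y\ge0$ | constant | continuous on $(0,\infty)$ |
| Regret over concave utilities, $Y\ge0$ | $\Theta(1)$ | $\widetilde\Theta(\min\{1,K^{1/2}T^{-1/4}\})$ |
| Exploration for monotone planning | $\Omega(KT/\epsilon^2)$ | $\widetilde\Theta(K\sqrt T/\epsilon)$ |
| Pseudo-regret $(uK^\alpha T)^{1/(1+\alpha)}$, $(\alpha,u)$ unknown | unattainable (Genalti et al., 2024) | attained up to logarithms |

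## 2 Problem Setting

We describe the rewards and objectives first, and then the oracle.

### 2.1 Bandits with arbitrary rewards

Fix $K\ge2$ and a horizon $T$. Rewards lie in a known but arbitrary finite set $\mathcal Y\subset\mathbb R$, the values that the reward register can hold. Arm $a$ has an unknown law $\nu_a$ on $\mathcal Y$. In round $t$, the learner selects $a_t\in[K]$, and is paid and observes a fresh $Y_t\sim\nu_{a_t}$.

**Monotone objectives.** A monotone objective is a function $\Phi(a_1,y_1,\dots,a_T,y_T)\in[0,1]$ that is nondecreasing in each $y_t$. Examples include reaching a target, avoiding ruin, and a bounded utility of the largest reward. Let $V_T(\Phi,\boldsymbol\nu)$ be the largest value of $\mathbb E\Phi$ over adaptive policies that know $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$.

**Utility regret.** A utility is a known nondecreasing function $U:[0,\infty)\to[0,1]$. For $\Phi=U(\sum_tY_t)$, write $V_T$ for the optimal value and define

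$$
\mathfrak R_{K,T}(U):=\sup_{\mathcal Y\subset[0,\infty)}\ \inf_{\mathsf{Alg}}\ \sup_{\boldsymbol\nu}\Big\{V_T-\mathbb E\,U\Big(\sum_{t=1}^TY_t\Big)\Big\}.
$$

Superscripts $\mathrm C$ and $\mathrm Q$ indicate classical and quantum learners. In the quantum case, the inner supremum also ranges over valid oracles. For $z\in[0,1]$ and $\beta\in(0,1]$, put

$$
\omega_U(z):=\sup_{s>0}\{U(s)-U((1-z)s)\},\qquad
\mathcal U_\beta:=\{U:\omega_U(z)\le z^\beta\text{ for all }z\}.
$$

Every concave utility belongs to $\mathcal U_1$.

### 2.2 Quantum reward-oracle model

As in Wu et al. (2026), arm $a$ comes with a fixed unitary satisfying

$$
\mathcal O_a|0\rangle|0\rangle=\sum_{y\in\mathcal Y}\sqrt{\nu_a(y)}\,|y\rangle|\psi_{a,y}\rangle,
$$

where the auxiliary states are unknown unit vectors. Actions are chosen classically. In round $t$, a quantum learner may apply $\mathcal O_{a_t}$ or its inverse once, possibly controlled by a workspace qubit. The workspace persists between rounds.

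Our algorithms never look at the payment from a round in which they call an oracle. Our lower bounds allow the learner to see it. The notation $\widetilde O$ hides logarithms of $K$, $T$, and the inverse accuracy and failure probability. It never hides dependence on $\mathcal Y$.

## 3 Distribution-Free Quantum Planning

In the planning problem, the learner first makes $n$ oracle calls, or draws $n$ samples. It then returns a classical policy for $T$ further rounds.

### 3.1 Lower bound

**Theorem 3.1 (Cost of planning).** *For every $K\ge2$, $T\ge1$ and $0<\epsilon\le1/200$, there is a monotone objective for which returning an $\epsilon$-optimal policy with probability $0.9$ on every instance requires $\Omega(K\sqrt T/\epsilon)$ oracle calls. A classical learner requires $\Omega(KT/\epsilon^2)$ samples.*

*Proof sketch.* The objective asks the policy to stay with one arm and win a prize at least once. The best arm's prize probability exceeds the others by order $\epsilon/T$, so the oracles differ by order $\epsilon/\sqrt T$. Appendix C.1 gives the details. □

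### 3.2 Algorithms and upper bounds

Let $F_\nu(y)=\nu((-\infty,y])$. We measure estimation error in the angle

$$
\theta_\nu(y):=\arcsin\sqrt{F_\nu(y)},\qquad
\mathsf d(\nu,\nu'):=\max_{y\in\mathcal Y}|\theta_\nu(y)-\theta_{\nu'}(y)|.
$$

Angular error $h$ corresponds to error $O(h\sqrt{F(1-F)}+h^2)$ in the distribution function. Up to logarithms, this is the accuracy of an empirical distribution built from $h^{-2}$ samples.

**Theorem 3.2 (Uniform estimation).** *For $h,\delta\in(0,1/2)$ and every law $\nu$ on $\mathcal Y$, a procedure making $\widetilde O(1/h)$ oracle calls returns a law $\widehat\nu$ such that $\mathsf d(\widehat\nu,\nu)\le h$ with probability at least $1-\delta$.*

To plan with this estimate, let $Z$ have density $w(z)=\sin2z$ on $[0,\pi/2]$, with $w=0$ elsewhere. Define

$$
q_\nu(z):=\min\{y\in\mathcal Y:\theta_\nu(y)\ge z\},
$$

and set $q_\nu(z)=\max\mathcal Y$ for $z>\pi/2$. Then $q_\nu(Z)\sim\nu$. Write $\nu^{[s]}$ for the law of $q_\nu(Z+s)$.

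> **Algorithm 1** Quantum estimation and pessimistic planning
>
> **Input:** accuracy $h$, confidence $\delta$, and a monotone objective $\Phi$ on $T$ rounds.
>
> 1. Apply Theorem 3.2 to each arm with parameters $(h,\delta/K)$. Put $\nu_a^-\leftarrow\widehat\nu_a^{[-h]}$.
> 2. Set $W_T=\Phi$. For $t=T-1,\dots,0$ and every history $x\in([K]\times\mathcal Y)^t$, compute
> $$W_t(x)=\max_a\ \mathbb E_{Y\sim\nu_a^-}W_{t+1}(x,a,Y).$$
> 3. Return the policy that selects a maximizing action at every history.

**Theorem 3.3 (Planning for all monotone objectives).** *For $\epsilon,\delta\in(0,1/2)$ and a suitable $h$, Step 1 makes $\widetilde O(K\sqrt T/\epsilon)$ calls. With probability at least $1-\delta$, the returned policy has value at least $V_T(\Phi,\boldsymbol\nu)-\epsilon$, simultaneously for every monotone objective $\Phi$.*

**Remark 3.4 (Monotonicity is needed).** Let arm 2 return an encoding of $(x,g(x))$. Here $x$ is a uniform nonzero element of a large finite field, and $g$ is a random polynomial of degree less than $T$ with secret $g(0)\in\{0,1\}$. Let the objective pay $1/2$ for starting with arm 1. Otherwise, let it pay $1$ only if the $T$ rewards interpolate to $g(0)=1$. A near-optimal first action reveals the secret. However, any $T-1$ values of $g$ at nonzero points are uniform, so fewer than $T/2$ calls reveal nothing about it (Kane & Kutin, 2011).

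## 4 Quantum Bandits without Moment Assumptions

We now charge exploration to the horizon.

### 4.1 Minimax lower bounds

**Theorem 4.1 (Lower bounds for nonnegative rewards).** *Let $K\ge2$ and $T\ge1$.*

1. *Every utility satisfies $\mathfrak R^{\mathrm C}_{K,T}(U)\ge(\sup U-U(0))/5$.*
2. *For every utility and $s_0>0$, we have $\mathfrak R^{\mathrm Q}_{K,T}(U)\ge(U(s_0+)-U(s_0-))/2$.*
3. *For a universal $c>0$ and every $\beta\in(0,1]$,*
$$
\sup_{U\in\mathcal U_\beta}\mathfrak R^{\mathrm Q}_{K,T}(U)\ge c\min\{1,K/\sqrt T\}^{\beta/(1+\beta)}.
$$
*For $\beta=1$, the supremum may be restricted to concave utilities.*

*Proof sketch.* For part 3, one arm pays a small sure reward and the others offer a rare prize. We choose $U$ so that staying safe and always gambling are tied to within order $\eta$, while gambling for a small fraction $x$ of the rounds costs order $x^\beta$. Resolving the tie requires $x\gtrsim K/(\eta\sqrt T)$. Balancing the two losses gives the bound. All three parts are proved in Appendix C.2. □

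### 4.2 Algorithm and regret bounds

The learner spends $m$ rounds per arm on Step 1 of Algorithm 1. It then follows the returned policy for the remaining $T-Km$ rounds.

**Theorem 4.2 (Upper bounds for nonnegative rewards).** *For every $\beta\in(0,1]$ and $U\in\mathcal U_\beta$,*

$$
\mathfrak R^{\mathrm Q}_{K,T}(U)=\widetilde O\Big(\min\{1,K/\sqrt T\}^{\beta/(1+\beta)}\Big).
$$

*For fixed $K$ and any utility that is continuous on $(0,\infty)$, we have $\mathfrak R^{\mathrm Q}_{K,T}(U)\to0$.*

**Corollary 4.3 (Learnable utilities).** *Fix $K\ge2$ and a utility $U$, with nonnegative rewards. As $T\to\infty$,*

$$
\mathfrak R^{\mathrm Q}_{K,T}(U)\to0\iff U\text{ is continuous on }(0,\infty),
\qquad
\mathfrak R^{\mathrm C}_{K,T}(U)\to0\iff U\text{ is constant}.
$$

If rewards can be negative, a single paid trial of an unknown arm can be ruinous. For this case we use an **unpaid model**. Each round is either a paid pull without an oracle call, or a probe that pays zero. A probe is one oracle call for a quantum learner and one observed sample for a classical learner. The informed benchmark may also take zero in any round.

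**Theorem 4.4 (Signed rewards).** *In the unpaid model, fix $K\ge2$ and a continuous nondecreasing $U:\mathbb R\to[0,1]$. Over all finite $\mathcal Y\subset\mathbb R$ and all reward laws, the quantum minimax regret tends to zero. The classical minimax regret is at least $(\sup U-U(0))/5$ for every $T$.*

*Proof sketch.* We must show that the informed optimum barely changes when a small fraction of the rounds is removed. Gains and losses can nearly cancel, so deleting rounds may change the total drastically. We feed the optimal policy slightly understated rewards. It cannot detect the difference, and the resulting surplus covers the deleted rounds. This fails only if some arm has such a strong positive drift that near-maximal utility is available quickly. Appendix D contains the proof. □

**Remark 4.5 (Extreme bandits).** For the objective $U(\max_tY_t)$, the proof of Theorem 4.2 gives regret $\widetilde O(K^{1/2}T^{-1/4})$ in the paid model. This holds for all real rewards and every nondecreasing $U$ with values in $[0,1]$. The reason is that deleting a random fraction $\gamma$ of the rounds lowers the maximum with probability at most $\gamma$. The classical bound in Theorem 4.1 applies with the same proof.

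## 5 Heavy-Tailed Bandits with Unknown Moments

We return to the pseudo-regret $\mathsf{Reg}_T=\mathbb E\sum_t(\mu^*-\mu(a_t))$, where $\mu(a)=\mathbb EY_a$, $\mu^*=\max_a\mu(a)$, and rewards are real. Put $\sigma_\alpha=\max_a(\mathbb E|Y_a|^{1+\alpha})^{1/(1+\alpha)}$. For a policy given only $K$, $T$ and $\mathcal Y$, let $R(\alpha)$ be the supremum of $\mathsf{Reg}_T/\sigma_\alpha$ over all $\mathcal Y$ and all nonzero instances.

**Theorem 5.1 (Adaptation frontier).** *Let $K\ge2$ and $T\ge16K$. For every integer $m\in[1,T/K]$, one quantum policy satisfies*

$$
R(\alpha)=\widetilde O\big(Km+Tm^{-2\alpha/(1+\alpha)}\big)\quad\text{for all }\alpha\in(0,1].
$$

*Conversely, for every quantum policy there is such an $m$ with $R(\alpha)=\Omega(Km+Tm^{-2\alpha/(1+\alpha)})$ for all $\alpha\in(0,1]$. The constants are universal.*

Taking $m\asymp\sqrt{T/K}$ gives $R(\alpha)=\widetilde O(K^{\alpha/(1+\alpha)}T^{1/(1+\alpha)})$. A quantum learner that knows neither parameter therefore matches a classical learner that knows both. The converse gives $R(1)=\Omega(\sqrt{KT})$, so the polylogarithmic regret of Wu et al. (2026) at $\alpha=1$ requires knowledge of the scale.

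## 6 Conclusion

For bounded monotone objectives, $n$ oracle calls per arm support planning over nearly $n^2$ rounds, whatever the reward laws. This makes no-regret learning possible in problems where classical regret stays bounded away from zero. The logarithmic factors and the optimal rate for signed rewards remain open. The dynamic program in Algorithm 1 can also take exponential time for general objectives.

## A Related Work

**Quantum bandits.** Liu et al. (2026a,b) give sharp bounds for bounded rewards. Wu et al. (2023, 2026) assume known moment parameters, and Jannapureddy & Tseng (2026) treat conditional value-at-risk. These works improve rates in problems that are classically learnable. To our knowledge, Corollary 4.3 is the first result in this model in which quantum access decides whether regret can vanish. Our lower bounds reuse the reference arm, rare-event rotations and stopped hybrid argument of Wu et al. (2026). We add a utility that makes mixing arms costly.

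**Quantum estimation.** Blanchet et al. (2024) estimate heavy-tailed means given a moment bound. Van Apeldoorn (2021) estimates probability vectors in maximum norm, and Cornelissen et al. (2022) give the variance-sensitive extension that we use. Amplified sampling from a tail appears in Hamoudi (2021). Recovering prefix sums from a binary tree is standard (Dwork et al., 2010). Theorem 3.2 combines these tools to control both tails at all scales, independently of the support.

**Monotone decision problems.** Planning in a stochastically dominated model and bounding the loss by a Hellinger distance is the method of Guo et al. (2019, 2021). They use it for classical sample complexity in auctions and stopping problems. Lemmas B.3 and B.4 adapt it to adaptive arm selection.

**Classical limits.** Carpentier & Valko (2014) learn extreme bandits under Pareto-type assumptions. Nishihara et al. (2016) rule out no-regret learning for general laws, and Theorem 4.1(1) is an elementary instance of the same obstacle. Hadiji & Stoltz (2023) and Genalti & Metelli (2026) establish classical trade-offs for unknown scale. The converse in Theorem 5.1 follows that pattern.

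## B Omitted Algorithm and Proofs for Estimation and Planning

### B.1 Uniform estimation

**Lemma B.1 (Cornelissen et al., 2022, Theorem 3.4).** *Let $X\in\mathbb R^D$ be a known function of the reward. For $n\ge1$ and $\delta\in(0,1/2)$, there is an estimator using $n\operatorname{polylog}(nD/\delta)$ oracle calls whose maximum-norm error in estimating $\mathbb EX$ is at most $\sqrt{\operatorname{tr}\operatorname{Cov}(X)}/n$ with probability at least $1-\delta$.*

> **Algorithm 2** Estimation of $\sqrt{F_\nu}$
>
> **Input:** accuracy $\eta$ and confidence $\delta$.
>
> Set $L=\lceil\log_2(1/\eta)\rceil$ and $A_0=\mathcal Y$. For $k=0,\dots,L$, put $\tau_k=2^{-k-L-4}$ and do the following.
>
> 1. Amplify the event $Y\in A_k$ using $j$ calls, where $j$ is the largest odd integer at most $2^k$, and measure $Y$. Repeat $N_k=\lceil C2^{L-k}\log(2^L/\delta)\rceil$ times.
> 2. Partition $A_k$ into *cells*: the observed values and the maximal intervals of unobserved values, called *gaps*. Build a balanced binary tree over the ordered cells, with $D_k$ levels.
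> 3. Use Lemma B.1 to estimate the probability of every node to accuracy $\tau_k/(2D_k)$.
> 4. For $y\in A_k$, write the union of the cells contained in $(-\infty,y]$ as a disjoint union of at most $D_k$ nodes. Sum their estimates and clip to $[0,1]$ to obtain $\widetilde F_k(y)$.
> 5. Let $A_{k+1}$ be the initial segment ending at the largest $y\in A_k$ with $\widetilde F_k(y)\le\frac3{16}4^{-k}$. It is empty if there is no such $y$.
>
> Return $f(y)=\widetilde F_k(y)^{1/2}$, using the largest $k\le L$ with $y\in A_k$.

**Lemma B.2.** *Algorithm 2 uses $\widetilde O(1/\eta)$ calls and satisfies $\max_y|f(y)-\sqrt{F_\nu(y)}|\le\eta$ with probability at least $1-\delta$.*

*Proof.* Write $F=F_\nu$. We show inductively that $\nu(A_k)\le4^{-k}$ and $|\widetilde F_k-F|\le\tau_k$ on $A_k$. Each level is allowed failure probability $\delta/(L+1)$.

Suppose $\nu(A_k)\le4^{-k}$, and let $\varphi=\arcsin\sqrt{\nu(A_k)}$. Then $j\varphi\le\pi/2$ and $j\ge2^{k-1}$. Amplitude amplification (Brassard et al., 2002) lands in $A_k$ with probability $\sin^2(j\varphi)\ge4^k\nu(A_k)/10$, and it preserves the conditional law. Hence each $y\in A_k$ is observed with probability at least $4^k\nu(y)/10$.

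Cut the quantile range $(0,\nu(A_k)]$ into consecutive pieces of length $\tau_k/4$, leaving a shorter remainder. There are at most $2^{L-k+6}$ pieces. The values corresponding to a piece have mass at least $\tau_k/4$, so one trial hits them with probability at least $2^{k-L}/640$. For large $C$, every piece is hit with the required probability. A gap of mass above $\tau_k/2$ would contain all the values of some piece. Thus every gap has mass at most $\tau_k/2$.

Let $X$ be the vector of indicators of the nodes containing $Y$. It has $O(N_k)$ coordinates and $\mathbb E\|X\|_2^2\le D_k4^{-k}$. Step 3 therefore succeeds with $n=2D_k^{3/2}2^{-k}/\tau_k=32D_k^{3/2}2^L$. Step 4 adds at most $D_k$ node errors and omits part of at most one gap. This proves $|\widetilde F_k-F|\le\tau_k$.

Since $\tau_k\le4^{-k}/16$, Step 5 gives $\nu(A_{k+1})\le4^{-k-1}$. It also gives $F(y)\ge4^{-k}/8$ on $A_k\setminus A_{k+1}$. On that set, the square-root error is at most $\tau_k/\sqrt{F(y)}\le2^{-L}$. On $A_L$, it is at most $\sqrt{\tau_L}\le2^{-L}$. Every level costs $\widetilde O(2^L)$ calls. □

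*Proof of Theorem 3.2.* Apply Lemma B.2 to $Y$ and to $-Y$ with parameters $(h/4,\delta/2)$. For every $y$, this estimates both coordinates of the unit vector $(\sqrt{1-F(y)},\sqrt{F(y)})$ to within $h/4$. The polar angle of the estimate is within $\arcsin(\sqrt2h/4)\le h$ of $\theta_\nu(y)$.

Take running maxima of these angles and set the last one to $\pi/2$. This preserves the error bound because $\theta_\nu$ is nondecreasing. The squared sines of the resulting angles form the distribution function of $\widehat\nu$. □

### B.2 Planning

The definition of $q_\nu$ gives

$$
\mathsf d(\nu,\nu')\le h\quad\Longrightarrow\quad q_{\nu'}(z-h)\le q_\nu(z)\le q_{\nu'}(z+h)\quad\text{for all }z. \tag{1}
$$

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation is at most $H$, and $H^2$ is subadditive over independent coordinates.

**Lemma B.3 (Cost of a shift).** *For $0<s\le\pi/4$, we have $H(Z,Z+s)\le\kappa(s):=2s\sqrt{\log(e^2/s)}$.*

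*Proof.* The density $w$ is 2-Lipschitz on $\mathbb R$. The Hellinger integrand is therefore at most $\min\{2s,4s^2/w(z)\}$. Points within $s$ of $0$ or $\pi/2$ contribute at most $8s^2$. The remaining points contribute at most $4s^2\int_s^{\pi/2-s}dz/\sin2z=4s^2\log\cot s\le4s^2\log(1/s)$. □

**Lemma B.4 (Pessimistic planning).** *If $\mathsf d(\widehat\nu_a,\nu_a)\le h\le1/4$ for every arm, the policy of Algorithm 1 is $\sqrt T\kappa(2h)$-optimal for every monotone objective.*

*Proof.* By backward induction, $W_t$ is nondecreasing in each reward of the history. By (1), $\nu_a$ stochastically dominates $\nu_a^-$. At every history $x$, the selected action $a$ therefore satisfies

$$
\mathbb E_{Y\sim\nu_a}W_{t+1}(x,a,Y)\ge\mathbb E_{Y\sim\nu_a^-}W_{t+1}(x,a,Y)=W_t(x).
$$

Thus the true value of the policy is at least $W_0=V_T(\Phi,\boldsymbol\nu^-)$. The same argument shows that $V_T$ is monotone under stochastic domination. In particular, $V_T(\Phi,\boldsymbol\nu)\le V_T(\Phi,\boldsymbol\nu^+)$ for $\nu_a^+=\widehat\nu_a^{[h]}$.

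Under $\boldsymbol\nu^\pm$, generate rewards as $Y_t=q_{\widehat\nu_{a_t}}(Z_t\pm h)$ with independent $Z_t$. For any fixed policy, the two trajectories are the same randomized function of $(Z_t+h)_t$ and of $(Z_t-h)_t$. By Lemma B.3, their total variation distance is at most $\sqrt T\kappa(2h)$. Hence $V_T(\Phi,\boldsymbol\nu^+)-V_T(\Phi,\boldsymbol\nu^-)\le\sqrt T\kappa(2h)$. □

Theorem 3.3 follows by taking $h=\widetilde\Theta(\epsilon/\sqrt T)$ with $\sqrt T\kappa(2h)\le\epsilon$.

## C Omitted Proofs of the Lower Bounds and of Theorem 4.2

### C.1 Rare-event testing

A *prize arm* pays $B$ with probability $p$ and zero otherwise. Its oracle rotates the span of $|0\rangle$ and $|B\rangle$ through the angle $\arcsin\sqrt p$. Let $P_z$ be the prize law with $p=1-2^{-(1+z)/T}$.

The derivative of $\lambda\mapsto\arcsin\sqrt{1-e^{-\lambda}}$ is at most $1/(2\sqrt\lambda)$. For $\eta\le1/20$, the operator-norm distance between the oracles of $P_\eta$ and $P_{-\eta}$ is therefore at most

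$$
\sqrt{(\log2)/T}\,\big(\sqrt{1+\eta}-\sqrt{1-\eta}\big)\le\eta/\sqrt T. \tag{2}
$$

The same quantity bounds their Hellinger distance. Let $N_i$ count the selections of arm $i$.

**Lemma C.1 (Stopped hybrid bound).** *Suppose two experiments differ only in the oracle of arm $i$, by at most $D$ in operator norm. The probability of any event contained in $\{N_i\le m\}$ differs between them by at most $mD$.*

*Proof.* Abort before selection $\lfloor m\rfloor+1$ of arm $i$. This leaves the probability of the event unchanged. After purification, the experiment makes at most $m$ calls to the differing oracle. Replacing these calls one at a time changes the final vector by at most $mD$ (Bennett et al., 1997). This bounds the trace distance. □

*Proof of Theorem 3.1.* Let $\Phi=1$ if all actions agree and some reward equals $B$, and let $\Phi=0$ otherwise. Put $\eta=10\epsilon$. Under the null, arm 1 has law $P_0$ and all other arms have law $P_{-\eta}$. Alternative $i\ge2$ changes arm $i$ to $P_\eta$.

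Starting with a suboptimal arm loses at least $(1-2^{-\eta})/2\ge3\epsilon$. An $\epsilon$-optimal policy therefore starts with the best arm with probability at least $2/3$.

Choose $i\ge2$ with $\mathbb E_0N_i\le n/(K-1)$, and put $m=10n/(K-1)$. Consider the event that $N_i\le m$ and the returned policy starts with arm 1 with probability at least $2/3$. It has probability at least $0.8$ under the null and at most $0.1$ under alternative $i$. Lemma C.1 and (2) give $m\eta/\sqrt T\ge0.7$. For classical samples, Hellinger subadditivity gives $\sqrt m\,\eta/\sqrt T\ge0.7$ instead. □

### C.2 Proof of Theorem 4.1

Define the *dry run* of a policy by reporting payment zero for every pull of a prize arm, while leaving the oracles unchanged. Couple it to the real run using independent prize coins. The two runs agree until the first prize is paid. Given the dry-run counts, the probability that no prize is paid is $\prod_a(1-p_a)^{N_a}$.

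**Part 1.** In instance $i\in\{1,2\}$, arm $i$ has law $P_0$ and all other arms pay zero. A classical dry run does not depend on $i$, so some $i$ has $\mathbb EN_i\le T/2$. By Jensen's inequality, the learner then wins no prize with probability at least $2^{-1/2}$. Always playing $i$ wins a prize with probability $1/2$. The regret is therefore at least

$$
\tfrac12\big(U(B)-U(0)\big)-(1-2^{-1/2})\big(\sup U-U(0)\big).
$$

Let $B\to\infty$ and use $2^{-1/2}-1/2>1/5$.

**Part 2.** Let arm $i\in\{1,2\}$ pay $s_0/(T-1/2)$ surely, and let the others pay zero. For one of the two instances, the first action is wrong with probability at least $1/2$. The total is then below $s_0$, whereas the optimal total exceeds $s_0$.

**Part 3.** Set $\eta=\frac1{20}\min\{1,K/\sqrt T\}^{\beta/(1+\beta)}$ and $B=200/\eta$, and take

$$
U(s)=\tfrac12\big[1-(1-s)_+^\beta\big]+\tfrac12\min\{s/B,1\}.
$$

Then $\omega_U(z)\le(z^\beta+z)/2\le z^\beta$, and $U$ is concave when $\beta=1$. Arm 1 pays $1/T$ surely. The other arms have law $P_{-\eta}$ under the null, and alternative $i$ changes arm $i$ to $P_\eta$.

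In the dry run, put $x_i=N_i/T$ and $x=\sum_{i\ge2}x_i$. The real loss $1-U$ is zero if a prize is paid. Otherwise it is at least $(1+x^\beta)/2-1/(2B)$. We omit the last term for now and subtract $1/(2B)=\eta/400$ at the end.

Under the null, always playing arm 1 has loss at most $1/2$. The regret is therefore at least

$$
\tfrac12\mathbb E_0\big[(1+x^\beta)2^{-(1-\eta)x}-1\big]\ge\tfrac1{20}\mathbb E_0\min\{x^\beta,\eta\}. \tag{3}
$$

For $x\le1/2$, this inequality follows from $2^x\le1+0.83x$. For $x\ge1/2$, use $1+x^\beta\ge2^x$ and $2^{\eta/2}-1\ge\eta/3$.

Under alternative $i$, the expected loss is at least

$$
\tfrac12\mathbb E_i\big[(1+x^\beta)2^{-(1-\eta)x-2\eta x_i}\big]\ge\tfrac12\mathbb E_i2^{-\eta x_i}.
$$

Always playing $i$ has loss $2^{-1-\eta}$. The regret is thus at least

$$
\tfrac12\mathbb E_i\big[2^{-\eta x_i}-2^{-\eta}\big]\ge\tfrac\eta{10}\Pr_i(N_i\le T/2). \tag{4}
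$$

Suppose the right side of (3) is below $\eta/200$, and put $\gamma=\eta^{1/\beta}\le1/20$. Then $\Pr_0(x>\gamma)\le0.1$. Some $i\ge2$ has $\mathbb E_0[N_i\mathbf 1\{x\le\gamma\}]\le\gamma T/(K-1)$. For $m=10\gamma T/(K-1)\le T/2$, Markov's inequality gives $\Pr_0(N_i\le m)\ge0.8$. Moreover,

$$
m\eta/\sqrt T\le20\eta^{1+1/\beta}\sqrt T/K\le1/20.
$$

The two dry runs differ only in oracle $i$, so Lemma C.1 gives $\Pr_i(N_i\le m)\ge3/4$. Hence (4) is at least $3\eta/40$. In either case, some instance has regret at least $\eta/200-\eta/400$. □

### C.3 Proof of Theorem 4.2

Put $n=Km$ and $\gamma=n/T$. We first compare $V_T$ with $V_{T-n}$. An informed player can simulate the optimal $T$-round policy while skipping a uniformly random set of $n$ rounds. For those rounds it draws fictitious rewards from the known laws.

Let $S$ be the simulated total and $S'$ the total actually paid. The skipped set is independent of the simulated trajectory. Hence $\xi=1-S'/S$ lies in $[0,1]$ and has mean at most $\gamma$, with $\xi=0$ when $S=0$. It follows that $V_T-V_{T-n}\le\mathbb E\,\omega_U(\xi)$.

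With $m$ calls per arm and $\delta=1/T$, Theorem 3.2 provides $h=\widetilde O(1/m)$. Payments during exploration are nonnegative and can only help. Lemma B.4 therefore bounds the regret by

$$
\mathbb E\,\omega_U(\xi)+\widetilde O(\sqrt T/m)+1/T. \tag{5}
$$

If $m$ is too small to give $h\le1/4$, this bound is trivial.

For $U\in\mathcal U_\beta$, Jensen's inequality bounds the first term by $\gamma^\beta$. We may assume $r=K/\sqrt T<1$. Taking $m=\lfloor r^{1/(1+\beta)}T/K\rfloor\ge1$ makes (5) equal to $\widetilde O(r^{\beta/(1+\beta)})$.

If $U$ is continuous on $(0,\infty)$, then $t\mapsto U(e^t)$ is bounded, monotone and continuous. It is therefore uniformly continuous, so $\omega_U(z)\to0$ as $z\to0$. Markov's inequality gives $\mathbb E\,\omega_U(\xi)\le\omega_U(\sqrt\gamma)+\sqrt\gamma$. With $m=\lfloor T^{3/4}/K\rfloor$, every term of (5) vanishes. □

## D Extension to Signed Rewards

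Add $0$ to $\mathcal Y$ and treat taking zero as an additional known arm. In this appendix, $V_T$ is the informed optimum with that arm available.

**Lemma D.1 (Continuity in the horizon).** *Let $k$ be an integer with $24^6\le k\le T$. Put $\lambda=k^{-1/6}$ and $T'=T-\lfloor T/k\rfloor+K$. For all reward laws and every nondecreasing $U:\mathbb R\to[0,1]$,*

$$
V_T-V_{T'}\le\big[\sup U-U(\lambda^{-1/2})\big]+\sup_s\big[U(s+2K\sqrt\lambda)-U(s)\big]+O(K\lambda\log T).
$$

*Proof.* Fix an arm, write $q=q_{\nu_a}$, and let $n\le T/k$ be a power of two. Put $r=\lambda/\sqrt n$. Let $\bar q(z)$ be $q$ evaluated at the projection of $z$ onto $[r,\pi/2-r]$. Then

$$
\bar q(z)=\text{const}+\sum_j\Delta_j\mathbf 1\{z>\theta_j\},\qquad \Delta_j>0,\quad\theta_j\in[r,\pi/2-r].
$$

Define $\mu=\mathbb E\bar q(Z)$ and $J=\sum_j\Delta_jw(\theta_j)$. The $j$th indicator has standard deviation $w(\theta_j)/2$, so

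$$
\operatorname{sd}(\bar q(Z))\le J/2,\qquad\Pr(\bar q(Z)\ne q(Z))\le2\lambda^2/n. \tag{6}
$$

**Case 1: some arm and some $n$ satisfy $n\mu\ge\sqrt\lambda+\sqrt nJ/\lambda$.** Play that arm $Mn\le T'$ times, where $M=\lceil1/\lambda\rceil$, and take zero afterwards. By (6) and Chebyshev's inequality, with probability at least $1-5\lambda$ the total is at least

$$
Mn\mu-\sqrt{Mn}\,J/\lambda\ge M\sqrt\lambda\ge\lambda^{-1/2}.
$$

Thus $V_{T'}\ge U(\lambda^{-1/2})-5\lambda$, which suffices.

**Case 2: no arm and no $n$ satisfy this inequality.** Simulate the optimal $T$-round policy. Handle its $t$th request for each arm as follows.

- If $k$ divides $t$, skip the pull and report $q(Z_t)$ for a fresh copy $Z_t$ of $Z$.
- Otherwise pull the arm. Write its payment as $q(Z_t')$ by drawing $Z_t'$ from its conditional law given that payment. Report $q(Z_t'-s_t)$, where $s_t=\lambda/\sqrt t$.

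There are $K+1$ arms, so at least $\lfloor T/k\rfloor-K$ requests are skipped. The simulation therefore fits in $T'$ rounds.

The variables $Z_t'$ are independent copies of $Z$. Replace them by $Z_t+s_t$, where the $Z_t$ are independent copies of $Z$. By Lemma B.3, this changes the experiment in total variation by at most

$$
\Big(K\sum_{t\le T}\kappa(s_t)^2\Big)^{1/2}=O(\sqrt K\lambda\log T).
$$

In the modified experiment, the simulated policy sees rewards $q(Z_t)$ with exactly the right laws. Its total $S$ satisfies $\mathbb EU(S)=V_T$. The paid total $S'$ equals $S$, minus the skipped rewards, plus the nonnegative surpluses $q(Z_t+s_t)-q(Z_t)$. We bound both corrections for a fixed arm and $n$.

*Skipped rewards.* Apply (6) and Kolmogorov's maximal inequality to the first $2n$ skipped rewards. With probability $1-O(\lambda^2)$, all their partial sums are at most

$$
2n\mu_++\sqrt nJ/\lambda\le2\sqrt\lambda+3\sqrt nJ/\lambda. \tag{7}
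$$

*Surplus.* Among the first $kn$ requests, at least $kn/2$ are not skipped, and each has $s_t\ge s:=\lambda/\sqrt{kn}$. Its surplus is at least $G_t=\bar q(Z_t+s)-\bar q(Z_t)$. Since $w(\theta_j)\ge r$ and $s\le r/4$,

$$
\pi_j:=\Pr(\theta_j-s<Z\le\theta_j)\ge sw(\theta_j)/2\ge sr/2.
$$

Consequently,

$$
\mathbb EG_t=\sum_j\Delta_j\pi_j\ge sJ/2,\qquad
\operatorname{sd}(G_t)\le\sum_j\Delta_j\sqrt{\pi_j}\le\mathbb EG_t\sqrt{2/(sr)}.
$$

By Chebyshev's inequality, the sum of these $G_t$ falls below half its mean with probability at most $16/(knsr)=16\lambda$. Otherwise the surplus is at least

$$
knsJ/8=\sqrt nJ/(8\lambda^2)\ge3\sqrt nJ/\lambda, \tag{8}
$$

where we used $\lambda\le1/24$.

Both events concern the pre-drawn sequences $(Z_t)$ only, so they do not depend on the policy's choices. They hold for every arm and every $n$ with probability $1-O(K\lambda\log T)$. An arm requested fewer than $k$ times has no skipped rewards. Any other arm is requested between $kn$ and $2kn$ times for some admissible $n$. By (7) and (8), its net shortfall is at most $2\sqrt\lambda$. Hence $S'\ge S-2K\sqrt\lambda$, which proves the lemma. □

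*Proof of Theorem 4.4.* Take $k=\lfloor T^{1/4}\rfloor$. A bounded continuous monotone $U$ is uniformly continuous, so Lemma D.1 gives $V_T-V_{T'}\to0$ uniformly over the reward laws.

Divide the other $T-T'$ rounds evenly among probes of the $K$ arms, and apply Algorithm 1 with horizon $T'$. By Lemma B.4, the additional loss is $\widetilde O(KT^{-1/4})$.

For a classical learner, repeat the proof of Theorem 4.1(1), letting $N_i$ count both probes and pulls. If none of these shows a prize, the total payment is zero. □

## E Proof of Theorem 5.1

**Upper bound.** Apply Theorem 3.2 to each arm with $m$ calls and failure probability $1/(KT)$, obtaining $h=\widetilde O(1/m)$. Every gap between means is at most $2\sigma_\alpha$, so we may assume $h\le1/4$. Put $w_h=(w-4h)_+$ and commit to the arm maximizing

$$
\widehat\mu(a)=\int q_{\widehat\nu_a}(z)\,w_h(z)\,dz.
$$

By (1), this estimate lies between the two numbers $\int q_{\nu_a}(z)w_h(z\pm h)\,dz$. Since $w$ is 2-Lipschitz, $0\le w(z)-w_h(z\pm h)\le\min\{6h,w(z)\}$. Apply Hölder's inequality under the density $w$. The conjugate exponent $(1+\alpha)/\alpha$ is at least 2, so

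$$
|\widehat\mu(a)-\mu(a)|
\le\sigma_\alpha\Big(\int_0^{\pi/2}\min\{36h^2/w,\,w\}\,dz\Big)^{\frac\alpha{1+\alpha}}
\le\sigma_\alpha\big(36h^2\log(e/h)\big)^{\frac\alpha{1+\alpha}}.
$$

This holds for every $\alpha$ at once. Commitment costs at most $2T$ times this error. Exploration costs at most $2\sigma_\alpha Km$, and estimation failure costs at most $2\sigma_\alpha$.

**Lower bound.** Since $\sigma_\alpha\le\sigma_1$, we have $R(\alpha)\ge R(1)$. Put $m=\max\{1,R(1)/K\}\le2T/K$. If $16m>T$, then $m>1$ and $R(\alpha)\ge Km\ge T/8$, which proves the claim.

Otherwise set $p=(64m)^{-2}$ and $\mathcal Y=\{0,1,2/p\}$. Under the null, arm 1 pays $1$ and all other arms pay zero. Here $\sigma_1=1$, so some $i\ge2$ has $\mathbb E_0N_i\le R(1)/(K-1)\le2m$. Therefore $\Pr_0(N_i\le8m)\ge3/4$.

Change arm $i$ to a prize arm that pays $2/p$ with probability $p$. Lemma C.1 and the dry-run coupling give

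$$
\Pr_i(N_i\le8m)\ge\tfrac34-8m\cdot\tfrac\pi2\sqrt p-8mp\ge\tfrac12.
$$

Every other arm now has gap at least $1$, so the regret is at least $T/4$. In this instance,

$$
\sigma_\alpha=2p^{-\alpha/(1+\alpha)}\le128\,m^{2\alpha/(1+\alpha)}.
$$

Hence $R(\alpha)\ge Tm^{-2\alpha/(1+\alpha)}/512$. If $m>1$, we also have $R(\alpha)\ge Km$. If $m=1$, the preceding bound is already $\Omega(K)$. Replacing $m$ by the nearest integer in $[1,T/K]$ changes these bounds only by constant factors. □
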